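# Distortion risk measures under an arbitrary even number of moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the mean and variance of a loss are known, the worst case of a distortion risk measure (DRM) is determined by the convex envelope of its distortion function. We extend this result to distributions on the real line whose first $2n$ moments are known. We assume that the moment matrix is positive definite and that the slope of the envelope lies in $L^{2n/(2n-1)}$. Let $w_n$ be the last weight of the $n$-point Gauss quadrature of the moments. If the distortion function vanishes on $[0,1-w_n]$, it can still be replaced by its envelope, and the worst case is expressed through the square of one polynomial of degree at most $n$. This condition is void for $n=1$. For $n\ge2$ the threshold is sharp, and a parallel formula holds under symmetry. Without the vanishing condition, the worst case is reached, possibly as a limit, by a quantile function made of at most $n$ envelope pieces and $2n$ further atoms. Both numbers are optimal for every $n\ge2$.

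**Keywords:** Risk analysis; Worst-case risk measure; Convex envelope; Skewness and kurtosis; Gauss quadrature

## 1. Introduction

Capital requirements and insurance premiums are computed from a loss distribution that is rarely known in full. A cautious decision maker can instead report the largest risk compatible with a few estimated moments. With only the mean and variance, this bound may be attained by a distribution whose skewness and kurtosis are far from those of the data. It is therefore useful to have bounds that respect all the moments available.

This paper studies the problem

$$
\sup_X\ M_\phi(X)\qquad\text{subject to}\qquad \mathbb E[X^k]=m_k,\quad k=1,\dots,2n, \tag{1}
$$

where $M_\phi$ is the DRM with distortion function $\phi$. Convex distortion functions give coherent measures such as conditional value-at-risk (CVaR). Value-at-risk (VaR), range value-at-risk (RVaR) and GlueVaR (Belles-Sampera et al., 2014) require non-convex ones.

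The case $n=1$ is well understood. El Ghaoui et al. (2003) treat VaR, Chen et al. (2011) treat CVaR, and Li (2018) treats spectral risk measures. For general $\phi$, Theorem 2.1 of Shao & Zhang (2023) gives the value

$$
\mu+\sigma\|\phi_*'-1\|_2, \tag{2}
$$

where $\phi_*$ is the convex envelope of $\phi$. Thus $\phi$ and $\phi_*$ have the same worst case, a fact we call the *envelope identity*. It was also obtained by Cai et al. (2025) and Pesenti et al. (2025), and the underlying inequality is due to Moriguti (1953). Shao & Zhang (2024) replace the variance by one higher absolute central moment. Other extensions add Wasserstein or shape constraints to two moments (Bernard et al., 2024; Liu et al., 2025, 2026; Zhao et al., 2026).

Less is known when several higher moments are fixed together. VaR is covered by the Chebyshev–Markov–Stieltjes inequalities (Akhiezer, 1965). The worst cases of VaR and CVaR, and their coincidence, are studied by Hürlimann (2002) and Cornilly & Vanduffel (2019). Building on Rustagi (1957), Cornilly et al. (2018) reduce the problem to a parametric one for distortion functions that are strictly convex in our convention. Gao et al. (2026) give optimality systems for spectral risk measures under generalized moments. For non-convex Lipschitz distortion functions, Li et al. (2026, Remark 2) derive a first-order necessary condition, provided that an optimizer exists and has enough support points. The general criterion of Pesenti et al. (2025) does not apply, because averaging a quantile function over an interval changes the prescribed moments.

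We ask what remains of (2) when $n\ge2$. Under the nondegeneracy and integrability assumptions of Section 2, we give two answers, which are new to our knowledge.

1. The envelope identity holds for every distortion function that vanishes up to a level $\tau$ computed from the moments. We obtain the worst-case value and distribution, show that $\tau$ cannot be lowered, and treat symmetric distributions (Theorems 2.1 and 2.2, Proposition 2.1). For $n=1$ we have $\tau=0$ and recover (2).
2. For general distortion functions, the single envelope is replaced by at most $n$ envelopes on subintervals, together with at most $2n$ atoms. This reduces (1) to a finite-dimensional problem, and neither count can be lowered when $n\ge2$ (Theorem 2.3, Proposition 2.3).

Section 2 contains these results, Section 3 illustrates them, and Section 4 concludes. One longer construction and two lemmas are placed in the appendices.

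## 2. Main results

We identify a random variable with its distribution function $F$, and write $q(u)=\inf\{x:F(x)>u\}$ for its right-continuous quantile function. Integrals with no indicated measure are Lebesgue integrals over $(0,1)$. Let $\Pi_k$ be the real polynomials of degree at most $k$. For a polynomial $P$, put $P^\dagger(s)=\sup_x\{sx-P(x)\}$.

**Definition 1.** A distortion function is a nondecreasing $\phi:[0,1]\to[0,1]$ with $\phi(0)=\phi(0+)=0$ and $\phi(1-)=\phi(1)=1$. Its DRM is

$$
M_\phi(F)=\int_0^\infty\big(1-\phi(F(x))\big)\,dx-\int_{-\infty}^0\phi(F(x))\,dx .
$$

Let $\phi_-$ be the left-continuous version of $\phi$, which is lower semicontinuous. Then $M_{\phi_-}(F)=\int q\,d\phi_-$, where $d\phi_-$ gives $[v,1)$ the mass $1-\phi_-(v)$ (Dhaene et al., 2012).

**Definition 2.** The convex envelope $\phi_*$ is the greatest convex minorant of $\phi$, and $\phi_*'$ is its right derivative. Let $\mathcal D_n$ be the set of distortion functions with $\phi_*'\in L^{2n/(2n-1)}(0,1)$.

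We use the standard facts that $\phi_*$ is a continuous distortion function, that it is also the envelope of $\phi_-$, and that it is affine on each component of the open set $\{\phi_->\phi_*\}$. If $\phi\in\mathcal D_n$ and $q\in L^{2n}$, Hölder's inequality gives

$$
M_\phi(F)=\int q\phi_*'-\int_{\mathbb R}(\phi-\phi_*)(F(x))\,dx\ \in[-\infty,\infty). \tag{3}
$$

**Definition 3.** For $m=(m_1,\dots,m_{2n})$ and $m_0=1$, let $L$ be the linear functional on $\Pi_{2n}$ with $L(x^k)=m_k$. We call $m$ *admissible* if $L(R^2)>0$ for all nonzero $R\in\Pi_n$. The set $\mathcal P(m)$ consists of the distributions with moments $m$. The set $\overline{\mathcal P}(m)$ is defined in the same way, except that the moment of order $2n$ need only be at most $m_{2n}$.

Admissibility says that the matrix $(m_{i+j})_{i,j=0}^n$ is positive definite. For $n=1$ it means $\sigma>0$. The larger set $\overline{\mathcal P}(m)$ accounts for a vanishing mass that escapes to infinity. For admissible $m$ and $\phi\in\mathcal D_n$, Lemma B.1 shows that

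$$
V(\phi):=\sup_{F\in\mathcal P(m)}M_\phi(F)=\max_{F\in\overline{\mathcal P}(m)}M_{\phi_-}(F). \tag{4}
$$

A *worst-case distribution* means a maximizer on the right of (4).

By Gauss quadrature (Akhiezer, 1965), an admissible $m$ determines a unique distribution $G$ with $n$ atoms $g_1<\dots<g_n$ and moments $m_1,\dots,m_{2n-1}$. Its moment of order $2n$ is strictly below $m_{2n}$, since $L(\prod_j(x-g_j)^2)>0$. Denote its weights by $w_j>0$, and put

$$
W_j=w_1+\dots+w_j,\qquad \tau=1-w_n .
$$

### 2.1. DRM with tail distortion functions

Throughout this subsection, $\alpha=\sup\{u:\phi(u)=0\}$.

**Theorem 2.1 (Worst-case tail DRM).** *Let $n\ge1$, let $m$ be admissible, and let $\phi\in\mathcal D_n$ satisfy $\phi(\tau)=0$. If $n=1$, assume that $\phi_*$ is not the identity. Then*

$$
V(\phi)=V(\phi_*)=\min_{R\in\Pi_n}\Big\{L(R^2)+\int_0^1(R^2)^\dagger(\phi_*'(u))\,du\Big\}. \tag{5}
$$

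*There is a minimizer $R$ of degree $r\in\{n-1,n\}$ with real zeros $z_1<\dots<z_r$. The worst-case distribution $F$ is unique, and its quantile function satisfies*

$$
\begin{aligned}
&q(u)\in\{z_1,\dots,z_r\} &&\text{for }0<u<\alpha,\\
&q(u)\text{ is the unique }x>z_r\text{ with }(R^2)'(x)=\phi_*'(u) &&\text{for }\alpha<u<1 .
\end{aligned}\tag{6}
$$

*If $\alpha>\tau$, then $r=n$ and $F\in\mathcal P(m)$.*

**Proof.** Write $s=\phi_*'$. Clearly $s=0$ on $(0,\alpha)$. For $v\in(\alpha,1)$, the function $\phi(v)(u-v)_+/(1-v)$ is a convex minorant of $\phi$. Hence $\phi_*>0$ and $s>0$ on $(\alpha,1)$.

For all $F\in\overline{\mathcal P}(m)$ and $R\in\Pi_n$,

$$
M_{\phi_-}(F)\le\int qs\le\int R(q)^2+\int(R^2)^\dagger(s)\le L(R^2)+\int(R^2)^\dagger(s). \tag{7}
$$

Let $F$ maximize $M_{\phi_*}$ over $\overline{\mathcal P}(m)$. We construct an $R$ for which (7) is a chain of equalities.

*Step 1: a supporting polynomial.* The functional $M_{\phi_*}$ is concave in the distribution. Its supremum for given moments is therefore a finite concave function on the convex set of moment vectors. By Lemma B.1, $m$ is an interior point of that set. A supergradient at $m$ yields $P\in\Pi_{2n}$ such that

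$$
M_{\phi_*}(H)-\int P\,dH\le V(\phi_*)-L(P) \tag{8}
$$

for every $H$ with $2n$ finite moments.

Taking for $H$ a point mass tending to $+\infty$ shows that the coefficient $a_{2n}$ of $x^{2n}$ is nonnegative. Thus $\int P\,dF\le L(P)$. Taking $H=F$ gives the reverse inequality, so

$$
\int P\,dF=L(P),\qquad a_{2n}\Big(m_{2n}-\int q^{2n}\Big)=0. \tag{9}
$$

If $y\in L^{2n}(0,1)$ has distribution $H$, the rearrangement inequality gives $\int ys\le M_{\phi_*}(H)$. By (8) and (9), $q$ maximizes $\int(ys-P(y))$ over all such $y$. For each rational $x$, replace $q$ by $x$ wherever this increases the integrand. It follows that

$$
q(u)\in\arg\max_x\{s(u)x-P(x)\}\quad\text{for a.e. }u. \tag{10}
$$

*Step 2: $P$ is a square, up to a constant.* If $n=1$, then $s$ is nonconstant, so (10) excludes an affine $P$. Completing the square proves the claim, with $r=1$.

Let $n\ge2$, so that $\alpha\ge\tau=W_{n-1}>0$. By (10), $P$ is nonconstant and attains its minimum, which we normalize to zero. Then $q(u)$ is a zero of $P$ for a.e. $u<\alpha$, and every real zero has even multiplicity.

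- If $F\ne G$, Lemma B.2 shows that $q$ visits each of $(-\infty,g_1),(g_1,g_2),\dots,(g_{n-1},g_n)$ on a subset of $(0,\tau)$ of positive measure. Thus $P$ has $n$ distinct double zeros, and $P=R^2$ with $r=n$.
- If $F=G$, then $g_1,\dots,g_{n-1}$ are zeros and (9) gives $a_{2n}=0$. Being nonnegative, $P$ has degree at most $2n-2$. Hence $P=R^2$ with $r=n-1$. Here $\alpha=\tau$, because otherwise $g_n$ would be a further zero.

Whenever $r=n$, (9) gives $F\in\mathcal P(m)$.

*Step 3: the envelope costs nothing.* Fix $u>\alpha$. Every $x<z_r$ gives a smaller value in (10) than $z_r$ does. Moreover, $P$ is a polynomial in $x-z_r$ with nonnegative coefficients and a double zero at $z_r$. Thus $P'$ increases strictly from $0$ to $\infty$ on $[z_r,\infty)$. This proves (6) almost everywhere, and hence everywhere by right-continuity.

The open set $O=\{\phi_->\phi_*\}$ lies in $(\alpha,1)$. On each of its components $s$ is constant, and by (6) so is $q$. Therefore $F$ takes no value in $O$, and (3) gives $M_{\phi_-}(F)=\int qs$. Together with (9) and (10), this makes (7) exact and proves (5).

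Finally, any worst-case distribution for $\phi$ also maximizes $M_{\phi_*}$, so it satisfies (6) with the same $R$. The masses at $z_1,\dots,z_r$ are then fixed by the moments of orders $0,\dots,r-1$. This proves uniqueness. □

**Remark 1.** For $n=1$, write $R^2=c(x-z)^2$. The expression in (5) becomes

$$
c\big(\sigma^2+(\mu-z)^2\big)+z+\frac{\|\phi_*'\|_2^2}{4c},
$$

whose minimum is (2). For any $n$, one may replace $R^2$ in (5) by an arbitrary $P\in\Pi_{2n}$ without changing the minimum, because (7) remains valid on $\mathcal P(m)$. The resulting problem is convex in the coefficients of $P$.

The threshold is exact for every admissible moment vector.

**Proposition 2.1 (Sharpness of $\tau$).** *Let $n\ge2$, let $m$ be admissible, and let $0<\beta<\tau$. Then $\phi=1_{(\beta,1]}$ vanishes on $[0,\beta]$ and satisfies $V(\phi)<V(\phi_*)$.*

**Proof.** Let $F$ be a worst-case distribution for $\phi$. If $V(\phi)=V(\phi_*)$, then $q(\beta)\ge(1-\beta)^{-1}\int_\beta^1q$, so $q$ is constant on $[\beta,1)$. This is false for $G$, whose quantile function jumps at $\tau$. It is also false for $F\neq G$, since Lemma B.2 gives $q<g_n$ near $\tau$ and $q>g_n$ near $1$. □

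We next add symmetry. After centering, the odd moments vanish. Let $\mathcal P_S(m)$ and $\overline{\mathcal P}_S(m)$ be the subsets of distributions symmetric about zero. By uniqueness $G$ is symmetric, so $\tau=1-W_1\ge\frac12$ when $n\ge2$.

**Theorem 2.2 (Worst-case tail DRM under symmetry).** *Let $n\ge2$, let $m$ be admissible with vanishing odd moments, and let $\phi\in\mathcal D_n$ satisfy $\phi(\tau)=0$. Then*

$$
\sup_{\mathcal P_S(m)}M_\phi=\sup_{\mathcal P_S(m)}M_{\phi_*}=\min_Q\Big\{\tfrac12L(Q)+\int_{1/2}^1Q^\dagger(\phi_*'(u))\,du\Big\}, \tag{11}
$$

*where $Q$ ranges over the even polynomials $(bx^2+c)R(x)^2\in\Pi_{2n}$ with $b,c\ge0$ and $R$ real-rooted. For a suitable minimizer $Q$, the maximum of $M_{\phi_-}$ over $\overline{\mathcal P}_S(m)$ is attained by a quantile function that satisfies (6) on $(\frac12,1)$, with $Q$ and its real zeros in place of $R^2$ and the $z_i$.*

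**Proof.** Since $s=\phi_*'$ vanishes on $(0,\frac12)$, integrating $qs\le Q(q)+Q^\dagger(s)$ over $(\frac12,1)$ shows that each $Q$ gives an upper bound.

Let $F$ maximize $M_{\phi_*}$ over $\overline{\mathcal P}_S(m)$. By the symmetric part of Lemma B.1, Step 1 above gives (8) for all symmetric $H$, with $P=Q/2$ even. Taking $H$ uniform on $\{-t,t\}$ with $t\to\infty$ shows that $Q$ is nonconstant with positive leading coefficient. Hence (9) holds, and we may normalize $\min Q=0$. Now use functions $y\ge0$ on $(\frac12,1)$, extended oddly about $\frac12$. As in (10), $q(u)$ maximizes $s(u)x-Q(x)$ over $x\ge0$ for a.e. $u>\frac12$. Since $Q$ is even and $s\ge0$, it also maximizes over $\mathbb R$.

By symmetry, $q(u)$ is a zero of $Q$ for a.e. $u\in(W_1,W_{n-1})$. Let $r\ge1$ be the number of distinct real zeros of $Q$. We claim that $\deg Q\le2r+2$. This is immediate for $n=2$. For $n\ge3$ and $F\ne G$, Lemma B.2 gives $r\ge n-1$. For $n\ge3$ and $F=G$, we have $r\ge n-2$, and (9) gives $\deg Q\le2n-2$.

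Let $R$ be the monic polynomial with these $r$ simple zeros. Then $Q/R^2$ is even, nonnegative and of degree at most two, so $Q$ has the stated form. Its largest real zero $z$ is nonnegative. Hence $Q$ has nonnegative coefficients as a polynomial in $x-z$. Step 3 above now gives the form of $q$ and the equality $M_{\phi_-}(F)=M_{\phi_*}(F)$. The upper bound is thus exact at $F$, and Lemma B.1 yields (11). □

**Remark 2.** Under symmetry, a restriction on $\phi$ is needed even for two moments. If $\beta<\frac12$, every symmetric distribution has $\mathrm{VaR}_\beta\le\mu$, while its $\mathrm{CVaR}_\beta$ exceeds $\mu$ when $\sigma>0$. Formula (23) of Shao & Zhang (2023) is therefore only an upper bound in general. See Liu et al. (2026) for the symmetric two-moment problem.

### 2.2. DRM with general distortion functions

By Proposition 2.1, a general $\phi$ cannot be replaced by its envelope. We work instead with local optimality conditions. Parts (a) and (b) below extend the first-order condition of Li et al. (2026, Remark 2) to all left-continuous members of $\mathcal D_n$. Part (c) is a second-order condition, and it is what makes the final description finite.

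**Proposition 2.2.** *Let $m$ be admissible, let $\phi\in\mathcal D_n$ be left-continuous, and let $F$ be a worst-case distribution with at least $2n$ support points. There is a polynomial $P(x)=\sum_{k=1}^{2n}a_kx^k$ with the following properties.*

(a) *$\int f(q)\,d\phi=\int fP'\,dF$ for every bounded Borel function $f$.*

(b) *The function $\Psi(u)=\int_0^uP'(q)$ satisfies $\Psi\le\phi$, with equality on the closure $Z$ of the range of $F$.*

(c) *At most $2n$ support points of $F$ lie in $\{P''<0\}$.*

(d) *$a_{2n}\ge0$ and $V(\phi)=\sum_kka_km_k$. If $F$ has the least moment of order $2n$ among worst-case distributions, then $\deg P\ge2$.*

**Proof.** Choose support points $x_1<\dots<x_{2n}$ and nonnegative Lipschitz functions $h_j$, supported near $x_j$, with $\int h_j\,dF=1$. For small supports, the matrix $\big(\int kx^{k-1}h_j\,dF\big)_{k,j}$ is close to $(kx_j^{k-1})_{k,j}$ and is thus invertible. We can therefore choose $P$ so that the functional

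$$
\ell(\eta)=\int\eta\,d\phi-\int\eta P'(q)
$$

vanishes at every $h_j(q)$.

Let $\eta=f(q)$ with $f$ bounded and Lipschitz, or let $\eta=1_{[v,1)}$. The implicit function theorem gives smooth $c_j(t)$, with $c_j(0)=0$, such that

$$
q_t=q+t\eta+\sum_jc_j(t)h_j(q)
$$

has the same first $2n$ moments as $q$. It is a quantile function for small $|t|$ in the first case, and for small $t\ge0$ in the second. Since $\int P(q_t)=\int P(q)$ and $q_t-q=O(t)$ uniformly, optimality and Taylor's formula give

$$
0\ge\int(q_t-q)\,d\phi=t\,\ell(\eta)-\tfrac12\int P''(q)(q_t-q)^2+O(|t|^3). \tag{12}
$$

Hence $\ell(f(q))=0$ and $\ell(1_{[v,1)})\le0$.

Bounded Lipschitz functions determine finite signed measures, so (a) follows. Taking $f=1$ gives $\Psi(1)=1$, and then $\ell(1_{[v,1)})\le0$ reads $\Psi(v)\le\phi(v)$. Taking $f=1_{[x,\infty)}$ gives equality at $v=F(x-)$. The contact set is closed because $\phi$ is lower semicontinuous. This proves (b).

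Suppose that $2n+1$ support points lie in $\{P''<0\}$. Take Lipschitz bumps around them with disjoint supports inside this set. Some nontrivial combination $f$ of the bumps satisfies $\int x^kf\,dF=0$ for $0\le k<2n$. For $\eta=f(q)$ we then have $c_j'(0)=0$. The right side of (12) equals $-\frac12t^2\int P''f^2\,dF+O(|t|^3)$, which is positive for small $t\ne0$. This contradiction proves (c).

For (d), use the inverse function theorem to choose $q_t=q+\sum_jc_j(t)h_j(q)$ so that the moment of order $2n$ changes by $t$ and the lower moments stay fixed. Then

$$
\int(q_t-q)\,d\phi=\int P'(q)(q_t-q)=a_{2n}t+O(t^2).
$$

Small negative $t$ is feasible, so $a_{2n}\ge0$. If $\int q^{2n}<m_{2n}$, small positive $t$ is feasible too, so $a_{2n}=0$. Applying (a) to truncations of the identity now gives $V(\phi)=\int xP'\,dF=\sum_kka_km_k$. If $\deg P\le1$, the displayed change is exactly zero, and negative $t$ gives a worst-case distribution with a smaller moment of order $2n$. □

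For a closed interval $I\subseteq[0,1]$, let $\phi_I$ be the convex envelope of the restriction of $\phi_-$ to $I$.

**Theorem 2.3 (Worst-case general DRM).** *Let $n\ge1$, let $m$ be admissible, and let $\phi\in\mathcal D_n$. There is a worst-case distribution $F$ that either has fewer than $2n$ support points, or has the following form for some $P(x)=\sum_{k=1}^{2n}a_kx^k$ with $\deg P\ge2$ and $a_{2n}\ge0$.*

(i) *On $\{P''<0\}$, the distribution $F$ consists of at most $2n$ atoms.*

(ii) *The set $\{P''\ge0\}$ has at most $n$ components. If a component $J$ has positive probability and $I$ is the closure of $\{u:q(u)\in J\}$, then*

$$
q(u)=(P'|_J)^{-1}\big(\phi_I'(u)\big)\quad\text{for a.e. }u\in I. \tag{13}
$$

(iii) *$V(\phi)=\sum_{k=1}^{2n}ka_km_k$.*

**Proof.** By Lemma B.1, the worst-case distributions form a nonempty weakly compact set. The moment of order $2n$ is lower semicontinuous, so we may choose $F$ to minimize it on this set. Suppose that $F$ has at least $2n$ support points. Proposition 2.2, applied to $\phi_-$, gives $P$ together with (i) and (iii).

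If $\{P''\ge0\}$ has $k$ components, there are $k-1$ gaps between them. Each endpoint of a gap is a zero of $P''$, and an endpoint shared by two gaps is a multiple zero. Thus $2(k-1)\le2n-2$, that is, $k\le n$.

Take $J$ and $I$ as in (ii). The polynomial $P'$ is strictly increasing on $J$, so $\Psi$ is convex on $I$. It lies below $\phi_-$ and agrees with it on $Z$, which contains the endpoints of $I$. On each component of $I\setminus Z$, the function $q$ is constant and $\Psi$ is affine. Any convex minorant of $\phi_-$ on $I$ is at most $\Psi$ on $Z\cap I$, and hence also on these components. Therefore $\Psi=\phi_I$ on $I$. Differentiating gives (13). □

The theorem restricts the maximization in (4) to families with at most $7n-1$ real parameters: $2n$ coefficients, $2n$ atom locations and $3n-1$ probability levels. This number does not depend on $\phi$, which may have infinitely many jumps or changes of curvature. For $n=1$, the second alternative has $J=\mathbb R$, and (13) is the affine image of $\phi_*'$ found by Shao & Zhang (2023). For larger $n$, all the pieces can be needed at once.

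**Proposition 2.3 (Sharpness of the counts).** *For every $n\ge2$, there are an admissible $m$ and a continuous piecewise linear distortion function $\phi$ such that every worst-case distribution consists of exactly $3n$ atoms. Whatever polynomial is used, no two of these atoms can lie in one component $J$ satisfying (13). Hence neither $2n$ in (i) nor $n$ in (ii) can be lowered.*

The construction is given in Appendix A.

### 2.3. Some corollaries: best case and four moments

Put $\tilde\phi(u)=1-\phi(1-u)$ and $\tilde m_k=(-1)^km_k$. Since $M_\phi(X)=-M_{\tilde\phi}(-X)$,

$$
\inf_{\mathcal P(m)}M_\phi=-\sup_{\mathcal P(\tilde m)}M_{\tilde\phi}.
$$

Theorem 2.3 therefore also describes the best case whenever $\tilde\phi\in\mathcal D_n$.

Now let $n=2$, with mean $\mu$, variance $\sigma^2>0$, skewness $\gamma$ and kurtosis $\kappa$. Admissibility means $\kappa>1+\gamma^2$. The two-point distribution $G$ has skewness $(2\tau-1)/\sqrt{\tau(1-\tau)}$, so

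$$
\tau=\frac12\Big(1+\frac{\gamma}{\sqrt{\gamma^2+4}}\Big). \tag{14}
$$

For $y\ge0$, let $T(y)$ be the largest real root of $t^3-t=y$. Explicitly,

$$
T(y)=\frac2{\sqrt3}\cos\Big(\frac13\arccos\frac{3\sqrt3\,y}{2}\Big),
$$

with the hyperbolic functions in place of the circular ones when $3\sqrt3\,y>2$.

**Corollary 2.1 (Mean, variance, skewness and kurtosis).** *Let $\kappa>1+\gamma^2$, and let $\phi\in\mathcal D_2$ have $\alpha=\sup\{u:\phi(u)=0\}>\tau$. For $U$ uniform on $(0,1)$, define*

$$
Y=-1_{\{U<p\}}+T\big(\lambda\phi_*'(U)\big)1_{\{U\ge p\}}.
$$

*Exactly one pair $(p,\lambda)\in(0,\alpha)\times(0,\infty)$ gives $Y$ skewness $\gamma$ and kurtosis $\kappa$. For this pair,*

$$
V(\phi)=\mu+\sigma\,\frac{\operatorname{Cov}(Y,\phi_*'(U))}{\sqrt{\operatorname{Var}Y}}. \tag{15}
$$

**Proof.** In Theorem 2.1 we have $r=2$, and Step 2 of its proof shows that both zeros carry mass. Write $R^2=c((x-x_0)^2-\rho^2)^2$ with $c,\rho>0$. At $x=x_0+\rho t$ its derivative is $4c\rho^3(t^3-t)$. By (6), the worst-case distribution is that of $x_0+\rho Y$ with $\lambda=1/(4c\rho^3)$. This gives existence and (15).

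Conversely, take any pair with the required skewness and kurtosis. An increasing affine image of $Y$ then lies in $\mathcal P(m)$ and satisfies (6) for the corresponding $R$. By Step 3 it makes (7) exact, so it is the unique worst-case distribution. Its two lowest atoms determine $p$ and the affine map, and its tail then determines $\lambda$. □

## 3. Applications and numerical illustrations

### 3.1. The threshold in practice

By (14), Corollary 2.1 covers every $\phi\in\mathcal D_2$ that vanishes below the level $0.95$, provided that $\gamma\le4.12$. At the level $0.99$ it suffices that $\gamma\le9.84$. Any admissible kurtosis is allowed.

For the first $4$, $6$, $8$ and $10$ moments of a normal distribution, $\tau$ is approximately $0.500$, $0.833$, $0.954$ and $0.989$. Mean–risk mixtures of tail measures are covered as well, since $V(\theta\phi+(1-\theta)\,\mathrm{id})=\theta V(\phi)+(1-\theta)\mu$ for $0<\theta\le1$.

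### 3.2. A GlueVaR example

Consider $M_\phi=\frac12\mathrm{VaR}_{0.95}+\frac12\mathrm{CVaR}_{0.99}$. Its envelope has slopes $0$, $12.5$ and $50$, with breaks at $0.95$ and $0.99$. Let

$$
m=(0,\ 0.2,\ -0.12,\ 0.68),
$$

so that $\gamma\approx-1.34$ and $\kappa=17$. The equations of Corollary 2.1 are solved by $p=0.03$ and $\lambda=0.48$. The worst-case distribution puts masses $0.03,\ 0.92,\ 0.04,\ 0.01$ at $-2,\ 0,\ 1,\ 2$, and $V(\phi)=3/2$.

As a check, $R^2=\frac{25}{48}x^2(x+2)^2$ gives $L(R^2)=\frac{25}{48}$ and $\int(R^2)^\dagger(\phi_*')=\frac32-\frac{25}{48}$. The table compares this value with the bounds that use only part of the information.

| Information used | Source | Worst case |
|---|---|---|
| Mean and variance | Shao & Zhang (2023) | 2.46 |
| Mean and fourth central moment | Shao & Zhang (2024) | 2.07 |
| All four moments | Corollary 2.1 | 1.50 |

## 4. Conclusions

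For admissible moments and distortion functions in $\mathcal D_n$, the envelope identity extends from two moments to $2n$ whenever the distortion function vanishes up to the Gauss level $1-w_n$. No lower level suffices when $n\ge2$. Without this condition, a worst-case distribution can still be assembled from at most $n$ envelope pieces and $2n$ atoms, and these counts are optimal for $n\ge2$. The resulting finite-dimensional problem need not be convex, and we do not provide an efficient algorithm for it. General distortion functions under symmetry, restricted supports and multivariate higher moments are left for further work.

## Appendix A. Proof of Proposition 2.3

*Step 1: the atoms.* Let $P'(x)=\prod_{j=1}^{2n-1}(x-j)$, and let $b\in(1,2)$ be the smallest zero of $P''$. We choose points $x_1<\dots<x_{3n}$ and write $s_i=P'(x_i)$.

- Fix a small $\theta>0$. For $1\le j<n$, take $x_{3j+1},x_{3j+2}$ near $2j$ and $x_{3j+3}$ near $2j+1$, with $s_i=-i\theta$.
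- Put $x_2=b+d$ and $x_3=b+2d$, where the small $d>0$ is fixed in Step 2.
- Take $x_1<b$ with $s_1$ slightly larger than $s_2$.

Then $s_1>\dots>s_{3n}$. Let $B=\{1,6,9,\dots,3n\}$, and let $A$ consist of the other $2n$ indices. With $x_0=-\infty$ and $x_{3n+1}=\infty$,

$$
x_i\text{ is the unique maximizer of }s_ix-P(x)\text{ on }[x_{i-1},x_{i+1}],\qquad i\in B. \tag{A.1}
$$

Indeed, in the limiting cases $\theta=0$ and $s_1=s_2$ the maximizer is unique, interior and nondegenerate. These properties persist under small perturbations.

*Step 2: a finite problem.* We claim that the following holds for small $d$. Let $(y_i)_{i\in A}\neq(x_i)_{i\in A}$ be nondecreasing, with the same power sums up to order $2n-1$ and no larger power sum of order $2n$. Then

$$
\sum_{i\in A}s_iy_i<\sum_{i\in A}s_ix_i. \tag{A.2}
$$

Write $N(x)=\prod_{i\in A}(x-x_i)=(x-x_2)(x-x_3)K(x)$, where $K$ is independent of $d$ and positive near $b$. By Newton's identities, there is $t>0$ with

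$$
\prod_{i\in A}(x-y_i)=N(x)+t,\qquad\sum_{i\in A}\big(P(y_i)-P(x_i)\big)=-t.
$$

The smallest critical point of $N$ is $\xi=(x_2+x_3)/2+O(d^2)$. Since $N+t$ is real-rooted, interlacing gives $x_2<y_2\le\xi\le y_3<x_3$ and $t\le|N(\xi)|=O(d^2)$.

For $i=2,3$, the equation $t=(y_i-x_2)(x_3-y_i)K(y_i)$ gives $(y_i-x_i)^2=O(t)$. The other roots are simple and uniformly separated, so they move by $O(t)$. All constants are independent of $d$. As $P''=O(d)$ on $[x_2,x_3]$, Taylor's formula gives

$$
\sum_{i\in A}s_i(y_i-x_i)=-t+O(dt)+O(t^2)<0 .
$$

*Step 3: the moments and the distortion function.* Let $F_0$ be uniform on $\{x_i:i\in A\}$. Its moment vector $m$ is admissible because $2n>n$.

For small $\varepsilon>0$, divide $[0,1]$ into consecutive cells $[u_{i-1},u_i]$. Their lengths are $p_i=\varepsilon$ for $i\in B$ and $p_i=(1-n\varepsilon)/(2n)$ for $i\in A$. Let $\chi$ be the concave function with $\chi(0)=0$ and slope $s_i$ on cell $i$. Put

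$$
D(u)=\min_i|u-u_i|,\qquad\zeta=\chi+D/\varepsilon,\qquad\phi(u)=\frac{\zeta(u)+cu}{\zeta(1)+c},
$$

with $c$ so large that $\phi$ is a distortion function. Since the mean is fixed, maximizing $M_\phi$ amounts to maximizing

$$
\int q\,d\zeta=\int q\chi'-e(F)/\varepsilon,\qquad e(F)=\int_{\mathbb R}D(F(x))\,dx .
$$

Let $F_\varepsilon$ be any maximizer over $\overline{\mathcal P}(m)$, with quantile function $q_\varepsilon$, and let $\varepsilon\to0$.

By the implicit function theorem, $\mathcal P(m)$ contains a distribution with masses $p_i$ at $x_i$ for $i\in B$ and at $x_i+O(\varepsilon)$ for $i\in A$. Hence

$$
\int q_\varepsilon\chi'-e(F_\varepsilon)/\varepsilon\ge\frac1{2n}\sum_{i\in A}s_ix_i-o(1). \tag{A.3}
$$

The integral on the left is bounded, so $e(F_\varepsilon)\to0$. By Fatou's lemma, any weak limit of $F_\varepsilon$ takes only the values $j/(2n)$. Along a convergent subsequence the quantile functions converge in $L^1$. Thus (A.2) and (A.3) force $F_\varepsilon\to F_0$ and $e(F_\varepsilon)/\varepsilon\to0$.

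*Step 4: $q_\varepsilon$ is constant on each cell.* For small $\varepsilon$, $F_\varepsilon$ has at least $2n$ support points. Undoing the normalization of $\phi$, we obtain Proposition 2.2(a) and (b) for $\zeta$ and some $P_\varepsilon\in\Pi_{2n}$. For a compactly supported Lipschitz function $h$, part (a) gives

$$
\int hP_\varepsilon'\,dF_\varepsilon=\int h(q_\varepsilon)\chi'-\frac1\varepsilon\int_{\mathbb R}h'(x)D(F_\varepsilon(x))\,dx\longrightarrow\int hP'\,dF_0 .
$$

Bumps at the $2n$ atoms of $F_0$ yield a linear system for the coefficients of $P_\varepsilon'$, whose matrix has an invertible limit. Hence $P_\varepsilon'\to P'$ coefficientwise. Since $P'$ has odd degree $2n-1$ and positive leading coefficient, the numbers

$$
\omega_\varepsilon=\sup_{x\le x'}\big(P_\varepsilon'(x)-P_\varepsilon'(x')\big)
$$

remain bounded.

Suppose that $F_\varepsilon$ takes a value $v\in(u_{i-1},u_i)$. By part (b), the average of $P_\varepsilon'(q_\varepsilon)$ over $(u_{i-1},v)$ exceeds its average over $(v,u_i)$ by at least

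$$
\frac{D(v)}\varepsilon\Big(\frac1{v-u_{i-1}}+\frac1{u_i-v}\Big)\ge\frac1\varepsilon .
$$

This difference is at most $\omega_\varepsilon$, a contradiction for small $\varepsilon$. So $q_\varepsilon$ has a constant value $y_i$ inside cell $i$, and $y_i\to x_i$ for $i\in A$.

*Step 5: the values are distinct.* Either $y_1=y_2$, or part (a) gives $P_\varepsilon'(y_1)=s_1$. Thus $y_1$ is bounded, and likewise $y_{3n}$.

Move $y_i$ to $x_i$ for each $i\in B$. By the inverse function theorem, changes of order $\varepsilon$ in the values indexed by $A$ restore all $2n$ moments. The new values are increasing, and $\sum_ip_iP(y_i)$ is unchanged. Since $s_i=P'(x_i)$, the objective changes by

$$
\varepsilon\sum_{i\in B}\Big[\big(s_ix_i-P(x_i)\big)-\big(s_iy_i-P(y_i)\big)\Big]+o(\varepsilon),
$$

and this must be nonpositive. For $i\in B$, every limit point of $y_i$ lies in $[x_{i-1},x_{i+1}]$, so (A.1) gives $y_i\to x_i$. The maximizers were arbitrary. Hence, for small $\varepsilon$, all of them have exactly $3n$ atoms.

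Finally, let $I$ be a union of consecutive cells. On $I$, the function $\zeta$ dominates the concave function $\chi$ and equals it at the endpoints. Thus $\phi_I$ is affine, and (13) can produce only one atom. □

## Appendix B. Preliminaries

**Lemma B.1.** *Let $m$ be admissible and $\phi\in\mathcal D_n$. Then $\overline{\mathcal P}(m)$ is weakly compact, $M_{\phi_-}$ is upper semicontinuous on it, and (4) holds with a finite value. Moreover, $m$ is an interior point of the set of moment vectors. If the odd moments vanish and $\phi(\frac12)=0$, the same statements hold for symmetric distributions and their even moments.*

**Proof.** The bound on the moment of order $2n$ gives tightness and uniform integrability of the lower powers. With Fatou's lemma, this proves compactness. Weak convergence in $\overline{\mathcal P}(m)$ implies that the quantile functions converge a.e. and weakly in $L^{2n}$. In (3), applied to $\phi_-$, the first integral is therefore continuous. The second is lower semicontinuous by Fatou's lemma. The maximum in (4) thus exists, and it is finite because $G$ is feasible.

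As $\phi_-\le\phi$, the supremum in (4) is at most the maximum. For the reverse inequality, fix $F\in\overline{\mathcal P}(m)$ and $\delta>0$. Let $\mathcal C$ be the convex set of distributions $H$ with $2n$ finite moments and $H(x-\delta)\le F(x)$ for all $x$. It contains the distribution of every $y\in L^{2n}$ with $y\ge q-\delta$.

We claim that $m$ is interior to the set of moment vectors of $\mathcal C$. Otherwise, separation gives a nonconstant $P\in\Pi_{2n}$ with $\int P\,dH\ge L(P)$ on $\mathcal C$. Taking $y=q+t$ with $t\to\infty$ shows that the coefficient of $x^{2n}$ is nonnegative. Hence $\int P\,dF=L(P)$, and $F$ minimizes $\int P\,dH$ over $\mathcal C$.

For each rational $x$, replace $q$ by $x$ on $\{x\ge q-\delta,\ P(x)<P(q)\}$. This set must be null, so $F$ is carried by the local minimizers of $P$. Admissibility forces $F$ to have at least $n$ support points, while $P$ has at most $\frac12\deg P$ local minimizers. So $\deg P=2n$ and $F$ has exactly $n$ atoms. Now $\int P\,dF=L(P)$ gives $F\in\mathcal P(m)$. Then $L(R^2)=0$ for a nonzero $R\in\Pi_n$ vanishing at those atoms. This contradiction proves the claim.

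The distribution function $F^2$ has $2n$ finite moments. By the claim, there are $\varepsilon\in(0,1)$ and $H\in\mathcal C$ with $F_1=(1-\varepsilon)H+\varepsilon F^2\in\mathcal P(m)$. We have $F_1(x-\delta)\le F(x)$, strictly when $0<F(x)<1$. Hence $\phi(F_1(x-\delta))\le\phi_-(F(x))$ for all $x$, and

$$
M_\phi(F_1)\ge M_{\phi_-}(F)-\delta .
$$

This proves (4).

In the symmetric case, $\overline{\mathcal P}_S(m)$ is a closed subset containing $G$. Apply the separation argument to the distribution function $\hat F$ of $|X|$, using distributions on $[0,\infty)$ and even polynomials. A local minimizer of an even polynomial on $[0,\infty)$ is also one on $\mathbb R$, and so is its negative. The same contradiction follows. Since $\phi(\frac12)=0$,

$$
M_\phi(F)=\int_0^\infty\Big[1-\phi\Big(\frac{1+\hat F(x)}2\Big)\Big]dx .
$$

The symmetric distribution whose absolute value has distribution function $(1-\varepsilon)H+\varepsilon\hat F^2$ then gives the same estimate. □

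The next lemma is the strict form of the classical Chebyshev–Markov–Stieltjes inequalities. We include the usual sign-change proof.

**Lemma B.2.** *Let $m$ be admissible and $F\in\overline{\mathcal P}(m)$ with $F\ne G$. Then $q<g_1$ near $0$, $q>g_n$ near $1$, and $g_j<q<g_{j+1}$ in a neighborhood of $W_j$ for $1\le j<n$.*

**Proof.** Let $\Delta=F-G$. Integration by parts gives $\int_{\mathbb R}S\Delta\,dx=0$ for all $S\in\Pi_{2n-2}$. The function $\Delta$ is nonnegative on $(-\infty,g_1)$, nondecreasing on each $[g_j,g_{j+1})$, and nonpositive on $[g_n,\infty)$. So $\mathbb R$ splits into $2n$ consecutive, possibly empty, intervals on which $\Delta$ is alternately nonnegative and nonpositive.

If $\Delta$ vanished a.e. on one of them, at most $2n-2$ sign changes would remain. Some nonzero $S\in\Pi_{2n-2}$ would then satisfy $S\Delta\ge0$ a.e., forcing $F=G$. Hence all $2n$ signs occur strictly:

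$$
F(g_1-)>0,\qquad F(g_j)<W_j<F(g_{j+1}-)\quad(1\le j<n),\qquad F(g_n)<1 .
$$

These inequalities give the assertions about $q$. □

## References

Akhiezer, N. I. (1965). *The classical moment problem and some related questions in analysis*. Oliver & Boyd.

Belles-Sampera, J., Guillén, M., & Santolino, M. (2014). Beyond value-at-risk: GlueVaR distortion risk measures. *Risk Analysis, 34*(1), 121–134.

Bernard, C., Pesenti, S. M., & Vanduffel, S. (2024). Robust distortion risk measures. *Mathematical Finance, 34*(3), 774–818.

Cai, J., Li, J. Y.-M., & Mao, T. (2025). Distributionally robust optimization under distorted expectations. *Operations Research, 73*(2), 969–985.

Chen, L., He, S., & Zhang, S. (2011). Tight bounds for some risk measures, with applications to robust portfolio selection. *Operations Research, 59*(4), 847–865.

Cornilly, D., Rüschendorf, L., & Vanduffel, S. (2018). Upper bounds for strictly concave distortion risk measures on moment spaces. *Insurance: Mathematics and Economics, 82*, 141–151.

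Cornilly, D., & Vanduffel, S. (2019). Equivalent distortion risk measures on moment spaces. *Statistics & Probability Letters, 146*, 187–192.

Dhaene, J., Kukush, A., Linders, D., & Tang, Q. (2012). Remarks on quantiles and distortion risk measures. *European Actuarial Journal, 2*, 319–328.

El Ghaoui, L., Oks, M., & Oustry, F. (2003). Worst-case value-at-risk and robust portfolio optimization: A conic programming approach. *Operations Research, 51*(4), 543–556.

Gao, J., Li, J. Y.-M., Wang, Z., & Zhang, Y. (2026). Distributions or quantiles? A convex variational theory of worst-case risk. arXiv:2610.29652.

Hürlimann, W. (2002). Analytical bounds for two value-at-risk functionals. *ASTIN Bulletin, 32*(2), 235–265.

Li, J. Y.-M. (2018). Closed-form solutions for worst-case law invariant risk measures with application to robust portfolio optimization. *Operations Research, 66*(6), 1533–1541.

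Li, Z., Peng, Y., Shao, H., & Teo, C.-P. (2026). The geometry of worst-case distributions: Distorted utilities under moment ambiguity. arXiv:2606.24294.

Liu, P., Vanduffel, S., Xia, Y., & Yao, J. (2025). Robust distortion risk metrics with Wasserstein and unimodal constraints. arXiv:2511.08662.

Liu, P., Zhang, Y., & Zuo, B. (2026). Robust distortion riskmetrics under symmetry, unimodality, and Wasserstein constraints. arXiv:2611.01003.

Moriguti, S. (1953). A modification of Schwarz's inequality with applications to distributions. *Annals of Mathematical Statistics, 24*(1), 107–113.

Pesenti, S. M., Wang, Q., & Wang, R. (2025). Optimizing distortion riskmetrics with distributional uncertainty. *Mathematical Programming*.

Rustagi, J. S. (1957). On minimizing and maximizing a certain integral with statistical applications. *Annals of Mathematical Statistics, 28*(2), 309–328.

Shao, H., & Zhang, Z. G. (2023). Distortion risk measure under parametric ambiguity. *European Journal of Operational Research, 311*, 1159–1172.

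Shao, H., & Zhang, Z. G. (2024). Extreme-case distortion risk measures: A unification and generalization of closed-form solutions. *Mathematics of Operations Research, 49*(4), 2341–2355.

Zhao, M., Balakrishnan, N., Yin, C., & Shao, H. (2026). Extremal cases of distortion risk measures with partial information. arXiv:2404.13637.
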